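\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\db}{\bar\partial}

\begin{document}

\begin{center}{\large\bf A short proof of the fluctuation formula\\
for complex Gaussian random matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{5mm}

\begin{quote}\small
The Gaussian fluctuation formula for linear statistics of the complex
Ginibre ensemble is due to Forrester in the rotationally invariant case,
and was proved in general by Rider and Vir\'ag. We derive both cases from
Gaussian integration by parts and the antisymmetry of the Vandermonde
product, using no correlation function other than the density. The test
function is assumed real, of Sobolev class $H^1$ near the closed unit disk,
and of at most Gaussian growth. The surface part of the variance comes from
Stokes' theorem. With the two-point function as a further input, the
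argument also covers the elliptic ensemble of fixed eccentricity, for $C^1$
test functions of the same growth.
\end{quote}

\vspace{.5cm}
A linear statistic $A=\sum_{j=1}^N a(z_j)$ of $N$ independent points has
variance of order $N$. If the points are the eigenvalues of a complex
Gaussian matrix and $a$ is smooth, the variance stays bounded, yet the
distribution still becomes Gaussian. Forrester \cite{Fo} showed this for
rotationally invariant $a$, by factorizing the characteristic function and
applying Laplace's method to each factor. For general $a$ he predicted a
Gaussian law whose variance is the sum of a bulk term and a surface term.

The factorization expresses the independence of the moduli of the
eigenvalues \cite{Ko}. This gives a short route to the rotationally
invariant case, but does not extend beyond it. The full formula was proved
by Rider and Vir\'ag \cite{RV}. They expand all cumulants of polynomial
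statistics, cancel them by a series of combinatorial identities, and reach
$C^1$ functions through a separate analysis of the covariance. Ameur,
Hedenmalm and Makarov \cite{AHM} use Ward identities, together with
estimates for the correlation kernel of a perturbed ensemble. Other
approaches rest on Szeg\H{o} type asymptotics \cite{DL} or on expansions of
the free energy \cite{LS,BBNY}. These later methods apply to general
potentials, and the last to general temperatures. Neither extension is
considered here.

This Letter gives a proof which needs no cumulants, perturbed ensembles or
off-diagonal kernel estimates. Multiply a centred linear statistic by the
Vandermonde product. If the test function has no positive angular
frequencies, the result is, up to $O(N^{-1/2})$, an eigenfunction of a
harmonic oscillator with eigenvalue one. This yields the differential
equation of the Gaussian characteristic function. Rotationally invariant
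functions have no positive frequencies, and every smooth real function is
the real part of one that has none.

The closest work in method is that of Chafa\"{\i} \cite{Ch} and Suzuki
\cite{Su}. They use multiplication by the Vandermonde product, the gap of
the same oscillator and rotation invariance to prove a sharp Poincar\'e
inequality; see also \cite{BL}. That framework is theirs, and our bound
(\ref{poin}) is a weaker form of their inequality. Normal approximation by
approximate eigenfunctions is a form of Stein's method, applied to
one-dimensional log-gases in \cite{LLW}. The oscillator is the Landau
Hamiltonian, and the dominance of its first excited level at long
wavelengths is familiar in the quantum Hall effect \cite{GMP}. What we add
is that these ideas, with the splitting by angular frequency, give the whole
limit law, including the surface term.

We start from two formulas of Ginibre \cite{Gi}. The eigenvalues of an
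$N\times N$ matrix of independent centred complex Gaussians of variance
$1/N$ have p.d.f.
\begin{equation}\label{pdf}
{1\over Z_N}\,|\Delta|^2\prod_{j=1}^N e^{-N|z_j|^2},\qquad
\Delta=\prod_{j<l}(z_l-z_j),
\end{equation}
and their density is
\begin{equation}\label{rho}
\rho_N(z)={N\over\pi}\,e^{-N|z|^2}\sum_{l=0}^{N-1}{(N|z|^2)^l\over l!}.
\end{equation}
Let $\Lambda$ be the closed unit disk. Integrals over planar sets are with
respect to area. We say that a measurable $f$ has {\it at most Gaussian
growth} if $\int_\C|f|^2e^{-C|z|^2}<\infty$ for some $C$.

\medskip\noindent
{\bf Theorem 1.} {\it Let $a:\C\to\mathbb R$ have at most Gaussian growth
and belong to $H^1$ of some disk $|z|<R$ with $R>1$. As $N\to\infty$,
$A-\E A$ converges in distribution to a centred Gaussian of variance
\begin{equation}\label{var}
\sigma^2={1\over4\pi}\int_\Lambda|\nabla a|^2+\sum_{n=1}^\infty n|a_n|^2,
\qquad a(e^{i\theta})=\sum_{n=-\infty}^\infty a_ne^{in\theta}.
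\end{equation}
Also ${\rm Var}\,A\to\sigma^2$ and $\E A/N\to\pi^{-1}\int_\Lambda a$. If the
average $m(r)$ of $a$ over the circle $|z|=r$ is differentiable at $r=1$,
then
\begin{equation}\label{mean}
\E A=2N\int_0^1 r\,m(r)\,dr+{m'(1)\over4}+o(1).
\end{equation}}

For $a(z)=m(|z|)$ the variance is ${1\over2}\int_0^1r\,m'(r)^2dr$, as in
\cite{Fo}. The constant in (\ref{mean}) is known (see \cite{AHM}) but is not
displayed in \cite{Fo}. It is needed to centre $A$: for $a=|z|^2$ one has
$\E A=(N+1)/2$. The hypotheses of Theorem 1 cover those of \cite{RV}.

Throughout we write
$$
X_f=\sum_{j=1}^Nf(z_j),\qquad Y_f=X_f-\E X_f,\qquad \varepsilon=1/N,
$$
and $\partial={1\over2}(\partial_x-i\partial_y)$,
$\db={1\over2}(\partial_x+i\partial_y)$. A subscript $j$ on a derivative
refers to $z_j$. Inserting $s^{l-N}\ge1$ in (\ref{rho}) and completing the
exponential series gives
\begin{equation}\label{tail}
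\varepsilon\rho_N(z)\le\pi^{-1}s^{-N}e^{-N(1-s)|z|^2},\qquad 0<s\le1.
\end{equation}
We need three consequences.
\begin{itemize}
\item[(i)] $\varepsilon\rho_N\le1/\pi$. This is the case $s=1$.
\item[(ii)] If $f$ has at most Gaussian growth and vanishes near $\Lambda$,
then $\E|X_f|^2\le N\int|f|^2\rho_N\to0$. Indeed, given $r>1$, a fixed $s$
close to $1$ gives $\varepsilon\rho_N\le e^{-\delta N|z|^2}$ on $|z|\ge r$,
for some $\delta>0$.
\item[(iii)] If $f$ is continuous and of at most Gaussian growth, then
$\varepsilon\E X_f\to\pi^{-1}\int_\Lambda f$. Indeed, by (i) and (ii) the
mass of $\varepsilon\rho_N$ outside $\Lambda$ tends to zero. Its total mass
is $|\Lambda|/\pi$, so (i) forces
$\varepsilon\rho_N\to{\bf 1}_\Lambda/\pi$ in $L^1$. The tail of $f$ is
handled by (ii).
\end{itemize}

Now we introduce the oscillator. Call a function {\it tame} if it is smooth
and it and all its derivatives grow at most polynomially. For tame functions
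on $\C^N$ put
$$
\langle u,v\rangle={1\over Z_N}\int_{\C^N}u\,\bar v\prod_je^{-N|z_j|^2},
\qquad L=\sum_{j=1}^N(\bar z_j-\varepsilon\partial_j)\db_j ,
$$
so that $\langle F\Delta,G\Delta\rangle=\E[F\bar G]$. Integration by parts
and direct differentiation give
\begin{equation}\label{ibp}
\langle Lu,v\rangle=\varepsilon\sum_j\langle\db_ju,\db_jv\rangle,
\qquad \db_j(L-1)=L\db_j .
\end{equation}
Thus $L$ is symmetric. It maps a monomial $z^\alpha\bar z^\beta$ to
$|\beta|z^\alpha\bar z^\beta$ plus terms of lower degree. Since polynomials
are dense in Gaussian $L^2$, there is an orthonormal basis of polynomial
eigenfunctions, with eigenvalues in $\{0,1,2,\dots\}$. Those with eigenvalue
$0$ are holomorphic, by (\ref{ibp}). Parseval's identity therefore gives,
for tame $u$,
\begin{equation}\label{gap}
\|u\|^2\le\langle Lu,u\rangle\quad
\mbox{if $u$ is orthogonal to all holomorphic polynomials.}
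\end{equation}

\medskip\noindent
{\bf Lemma 1.} {\it Let $g:\C\to\C$ be tame, and suppose $Y_g\Delta$ is
orthogonal to all holomorphic polynomials. Then
\begin{equation}\label{A}
\E|Y_g|^2\le\varepsilon\,\E X_{|\db g|^2},
\end{equation}
and for every tame $G$ on $\C^N$,
\begin{equation}\label{B}
\Big|\E[Y_gG]-\varepsilon\,\E\sum_j\db g(z_j)\,\partial_jG\Big|^2
\le\varepsilon^2\,\E X_{|\db^2g|^2}\;\E|G|^2 .
\end{equation}}

\noindent
{\it Proof.} Let $u=Y_g\Delta$. As $\Delta$ is holomorphic,
$\db_ju=\db g(z_j)\Delta$, so (\ref{A}) is just (\ref{gap}). Next,
(\ref{gap}) and two applications of (\ref{ibp}) give
$$
\|Lu-u\|^2\le\langle Lu,Lu-u\rangle
=\varepsilon\sum_j\langle\db_ju,L\db_ju\rangle
=\varepsilon^2\sum_{j,l}\|\db_l\db_ju\|^2 .
$$
The terms with $l\ne j$ vanish, and what remains is
$\varepsilon^2\E X_{|\db^2g|^2}$. The left side of (\ref{B}) is
$|\langle u-Lu,\bar G\Delta\rangle|^2$, so the Cauchy--Schwarz inequality
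completes the proof. \hfill$\Box$

\medskip
The orthogonality comes from symmetry. Denote the component of $f$ with
angular frequency $n$ by
$$
f^{[n]}(z)={1\over2\pi}\int_0^{2\pi}f(e^{it}z)e^{-int}\,dt .
$$

\noindent
{\bf Lemma 2.} {\it If $g\in C_c^\infty(\C)$ and $g^{[n]}=0$ for all $n>0$,
then $Y_g\Delta$ is orthogonal to all holomorphic polynomials.}

\medskip\noindent
{\it Proof.} The function $u=Y_g\Delta$ is antisymmetric, so
$\langle u,z^\alpha\rangle=0$ unless the exponents $\alpha_j$ are distinct.
If they are distinct, then $|\alpha|\ge D=N(N-1)/2$, the degree of $\Delta$.
When $|\alpha|=D$, the exponents are a permutation of $0,\dots,N-1$, and
antisymmetry gives
$$
\pm N!\,\langle u,z^\alpha\rangle=\langle u,\Delta\rangle=\E Y_g=0 .
$$
When $|\alpha|>D$, rotate all the variables by $e^{it}$, which preserves the
inner product. As a function of $t$, $z^\alpha$ has frequency $|\alpha|$,
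while $u$ has no frequency above $D$. Averaging over $t$ gives
$\langle u,z^\alpha\rangle=0$. \hfill$\Box$

\medskip
Let $a\in C_c^\infty(\C)$ be real and put $\phi(k)=\E e^{ikY_a}$. For $g$ as
in Lemma 2, the choice $G=e^{ikY_a}$ in (\ref{B}) gives, uniformly in real
$k$,
\begin{equation}\label{stein}
\E[Y_g\,e^{ikY_a}]
=ik\,\E[\varepsilon X_{\db g\,\partial a}\,e^{ikY_a}]+O(N^{-1/2}).
\end{equation}

Consider first the rotationally invariant case $a(z)=m(|z|)$. Here we can
take $g=a$. The function $\db a\,\partial a={1\over4}m'(|z|)^2$ is also
rotationally invariant, so $\varepsilon X_{\db a\,\partial a}$ has variance
$O(N^{-2})$ by (\ref{A}). By (iii) its mean tends to
$\sigma^2={1\over2}\int_0^1r\,m'(r)^2dr$. Hence (\ref{stein}) becomes
\begin{equation}\label{ode}
\phi'(k)=-\sigma^2k\,\phi(k)+o(1),
\end{equation}
uniformly for bounded $k$. Multiplying by $e^{\sigma^2k^2/2}$ and
integrating from $0$ gives $\phi(k)\to e^{-\sigma^2k^2/2}$, which is the
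Gaussian law.

For a general real $a\in C_c^\infty(\C)$, take instead
\begin{equation}\label{split}
g={1\over2}a^{[0]}+\sum_{n<0}a^{[n]},\qquad\mbox{so that}\quad a=g+\bar g .
\end{equation}
The terms are supported in a fixed disk, and integration by parts in $t$
shows that the series converges with all its derivatives. So Lemma 2
applies. The functions $\db a^{[n]}$ have distinct frequencies $n+1$, and
are thus orthogonal in $L^2(\C)$. From (\ref{A}) and (i),
\begin{equation}\label{poin}
\E Y_a^2\le4\,\E|Y_g|^2\le{4\over\pi}\int_\C|\db g|^2
\le{4\over\pi}\int_\C|\db a|^2={1\over\pi}\int_\C|\nabla a|^2 .
\end{equation}
Apply this bound to the real and imaginary parts of $\db g\,\partial a$.
Together with (iii), it shows that $\varepsilon X_{\db g\,\partial a}$ tends
in mean square to $\kappa=\pi^{-1}\int_\Lambda\db g\,\partial a$. Therefore
(\ref{stein}) reads
$$
\E[Y_ge^{ikY_a}]=ik\kappa\,\phi(k)+o(1).
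$$
Conjugating and replacing $k$ by $-k$ gives the same relation for $\bar g$
and $\bar\kappa$. The sum of the two is (\ref{ode}), with
$\sigma^2=2\,{\rm Re}\,\kappa$. The choice $G=Y_a$ in (\ref{B}) shows in the
same way that $\E Y_a^2\to2\,{\rm Re}\,\kappa$.

To evaluate this constant write $2g=a+ih$ with $h$ real. Then
$2\,{\rm Re}(\db g\,\partial a)={1\over4}(|\nabla a|^2+h_xa_y-h_ya_x)$, and
Stokes' theorem gives
\begin{equation}\label{stokes}
2\,{\rm Re}\,\kappa={1\over4\pi}\int_\Lambda|\nabla a|^2
+{1\over4\pi}\oint_{\partial\Lambda}h\,da .
\end{equation}
By (\ref{split}), $h=i\sum_n{\rm sgn}(n)a_ne^{in\theta}$ on the boundary.
Thus $\oint h\,da=2\pi\sum_n|n||a_n|^2$, and (\ref{stokes}) is (\ref{var}).

The bound (\ref{poin}) also removes the smoothness assumption. Let $a$ be as
in Theorem 1. By (ii) we may multiply it by a smooth cutoff equal to $1$
near $\Lambda$, and so assume $a\in H^1(\C)$. For fixed $N$, (i) gives
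$\E|X_f|^2\le N^2\int|f|^2$, so (\ref{poin}) extends by density to real
functions in $H^1(\C)$. For real $b\in C_c^\infty(\C)$ we then have,
uniformly in $N$,
$$
|\E e^{ikY_a}-\E e^{ikY_b}|^2\le k^2\,\E(Y_a-Y_b)^2
\le{k^2\over\pi}\int_\C|\nabla(a-b)|^2 .
$$
The expression (\ref{var}) is continuous on $H^1$ by the Sobolev trace
theorem. Letting $N\to\infty$ and then $b\to a$ in $H^1$ gives both the
limit law and the limit of the variance.

There remains the mean. Formula (\ref{rho}) says that
$\rho_N(z)={N\over\pi}\Pr(T>|z|^2)$, where $T$ is a gamma variable of mean
$1$ and variance $1/N$. Hence for large $N$
$$
\E A=N\,\E B(T),\qquad B(t)={1\over\pi}\int_{|z|^2<t}a .
$$
The function $B$ is continuous and $O(e^{ct})$ for some $c$, so
$\E B(T)\to B(1)$. If $m'(1)$ exists, then $B''(1)=m'(1)/2$. For each
$\delta>0$, the remainder in the second order Taylor expansion of $B$ at $1$
is at most $\delta(t-1)^2+C_\delta(t-1)^4e^{ct}$. At $t=T$ this has
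expectation $\delta/N+O(N^{-2})$. Thus $\E A=NB(1)+{1\over2}B''(1)+o(1)$,
which is (\ref{mean}). This completes the proof of Theorem 1.
\hfill$\Box$

\medskip
We turn to the elliptic ensemble, for which the corresponding formula was
also predicted in \cite{Fo}; for earlier proofs and refinements see
\cite{AHM,ADM}. Fix $0<\tau<1$ (negative $\tau$ follows by interchanging $x$
and $y$), and replace $|z|^2$ in the exponent of (\ref{pdf}) by
$$
V(z)={x^2\over1+\tau}+{y^2\over1-\tau}.
$$
Define a coordinate $w$ by $z=w+\tau\bar w$, so that
$\partial V=\bar w=(\bar z-\tau z)/(1-\tau^2)$. From now on $\Lambda$ is the
ellipse $|w|\le1$, and $\varepsilon=(1-\tau^2)/N$.

\medskip\noindent
{\bf Theorem 2.} {\it Let $a$ be real, of at most Gaussian growth, and $C^1$
near the ellipse $\Lambda$. Then $\E A/N\to|\Lambda|^{-1}\int_\Lambda a$,
and $A-\E A$ converges in distribution to a centred Gaussian of variance
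{\rm(\ref{var})}, where the $a_n$ are now the Fourier coefficients of
$a(e^{i\theta}+\tau e^{-i\theta})$.}

\medskip\noindent
{\it Proof.} We use the known fact \cite{DGIL,FKS} that the eigenvalues are
determinantal, with the projection kernel
$K(z,\zeta)=\sum_{l<N}\psi_l(z)\overline{\psi_l(\zeta)}$, where
$$
\psi_l(z)=\Big({N\tau^l\over\pi\sqrt{1-\tau^2}\;l!}\Big)^{1/2}
{\rm He}_l\big(z\sqrt{N/\tau}\big)\,e^{-NV(z)/2}
$$
and ${\rm He}_l$ is the monic Hermite polynomial for the weight
$e^{-x^2/2}$. Mehler's formula states that, for complex $\xi,\eta$ and
$|t|<1$,
$$
\sum_{l\ge0}{t^l\over l!}{\rm He}_l(\xi){\rm He}_l(\eta)
={1\over\sqrt{1-t^2}}\exp{2t\xi\eta-t^2(\xi^2+\eta^2)\over2(1-t^2)} .
$$
With $t=s\tau$ it gives (\ref{tail}) for $\rho_N(z)=K(z,z)$, with $|z|^2$
replaced by
$$
{x^2\over(1+\tau)(1+s\tau)}+{y^2\over(1-\tau)(1-s\tau)} .
$$
The ratio of this form to $|w|^2$ tends uniformly to $1$ as $s\to1$. So
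(i)--(iii) hold as before, and they give the assertion about the mean.

In place of (\ref{poin}) we use the standard comparison with the trace
$S=\sum_jz_j$. Since $\Delta$ is translation invariant and $V$ is quadratic,
$S$ has p.d.f.\ proportional to $e^{-V(S)}$. Hence $\E S=0$ and
$\E|S|^2=1$. The variance formula for a projection kernel then gives
$$
\E|Y_f|^2={1\over2}\iint|f(z)-f(\zeta)|^2|K(z,\zeta)|^2
\le{\rm Lip}(f)^2\,\E|S|^2={\rm Lip}(f)^2 .
$$
Let $\Lambda'=\{|w|\le r\}$ with $r>1$. Let $f$ be real, of at most Gaussian
growth, and $C^1$ near $\Lambda'$. Composing $f$ with the nearest point
projection onto $\Lambda'$, and using (ii) for the difference, we obtain
\begin{equation}\label{lip}
\limsup_{N\to\infty}\E Y_f^2\le\sup_{\Lambda'}|\nabla f|^2 .
\end{equation}
For $r$ close to $1$, $a$ is a limit of polynomials in $C^1(\Lambda')$. By
(\ref{lip}) it therefore suffices to treat polynomial $a$.

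Use the weight $\prod_je^{-NV(z_j)}$ in the inner product, and set
$L=\sum_j(\bar z_j-\tau z_j-\varepsilon\partial_j)\db_j$. Then (\ref{ibp})
is unchanged, and $L$ maps $z^\alpha\bar w^\beta$ to
$|\beta|z^\alpha\bar w^\beta$ plus terms of lower degree. So (\ref{gap}) and
Lemma 1 remain valid. To replace Lemma 2, consider for $p\le q$ the
polynomial
$$
f=z^p\,e^{NV}(-\partial/N)^qe^{-NV}=z^p\bar w^q+O(1/N),
$$
where the error is a polynomial of bounded degree with coefficients
$O(1/N)$. For every holomorphic polynomial $P$, integration by parts gives
$$
\langle X_f\Delta,P\rangle
=N^{-q}\Big\langle\sum_j\partial_j^q(z_j^p\Delta),P\Big\rangle .
$$
The sum is an antisymmetric holomorphic polynomial of degree at most $D$,
hence a constant multiple of $\Delta$. (This is the highest weight property
of the filled Landau level \cite{CTZ}.) Taking $P=\Delta$ identifies the
constant, and shows that $\langle Y_f\Delta,P\rangle=0$ for all $P$.

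Define $g$ by (\ref{split}), with frequencies now taken in the angle of $w$.
It is a linear combination of the monomials
$w^p\bar w^q=(z-\tau\bar w)^p\bar w^q$ with $p\le q$, and so of the
$z^p\bar w^q$ with $p\le q$. Thus Lemma 1 applies to a polynomial
$g+O(1/N)$. By (\ref{lip}) and (iii) the correction is negligible, and
(\ref{stein}) holds for $g$, uniformly for bounded $k$. The same two facts
show that $\varepsilon X_{\db g\,\partial a}\to\kappa$ in mean square. Now
(\ref{ode}) and (\ref{stokes}) follow as before, with the boundary
parametrized by $w=e^{i\theta}$. \hfill$\Box$

\medskip
As a check, take $a=c_1x+c_2y$. Then $g=\bar a_1\bar w$, with
$a_1={1\over2}(c_1(1+\tau)-ic_2(1-\tau))$, and no $O(1/N)$ correction is
needed. Since $\db^2g=0$ and $\db g\,\partial a$ is constant, (\ref{ode})
holds without an error term. So $A$ is Gaussian for every $N$, with variance
$$
{1-\tau^2\over4}(c_1^2+c_2^2)+|a_1|^2
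={1\over2}\big(c_1^2(1+\tau)+c_2^2(1-\tau)\big),
$$
in agreement with the exact calculation in \cite{Fo}.

\end{document}
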